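# A SHORT PROOF OF CONSISTENCY FOR THE PENALIZED MAXIMUM LIKELIHOOD ESTIMATE OF $f(0+)$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Woodroofe and Sun showed that the value at $0+$ of a bounded, non-increasing density is estimated consistently if $n\alpha$ times that value is subtracted from the log likelihood, where $\alpha\to0$ and $n\alpha\to\infty$. A short, self-contained proof is given. When $\alpha$ is smaller than the largest observation, the penalized estimator is the unpenalized one with its top cut off, rescaled to have mass one. This places its value at $0+$ between two ratios of the empirical distribution function, and Chebyshev's inequality completes the proof. The same description yields their limiting distribution, under their additional conditions on the density and on $\alpha$.

**Key words and phrases:** Grenander estimator, penalized likelihood, truncation, consistency, asymptotic distributions.

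## 1. Introduction

Let $G$ be the class of left continuous, non-increasing densities on $(0,\infty)$, and let $x_1<\cdots<x_n$ be the ordered values of a random sample from some $f\in G$. Write $F$ and $F_n$ for the true and empirical distribution functions. The maximum likelihood estimator $\tilde f$ of Grenander (1956) is the left derivative of the least concave majorant $\tilde F$ of $F_n$. Woodroofe and Sun (1993), hereafter WS, found that $\tilde f(0+)$ is inconsistent, and proposed the estimator $\hat f=\hat f_n$ which maximizes

$$\ell_\alpha(g)=\sum_{i=1}^n\log g(x_i)-n\alpha\,g(0+),\qquad g\in G. \tag{1}$$

Their main result (Theorem 2 of WS and its corollaries) is that $\hat f_n(0+)\to f(0+)$ in probability, provided that

$$0<f_0=f(0+)<\infty,\qquad 0<\alpha=\alpha_n\to0,\qquad n\alpha\to\infty. \tag{2}$$

They also take $\alpha_n$ and $n\alpha_n$ to be monotone, which is not needed here.

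The purpose of this paper is to give a simpler proof, starting from (1). The proof in WS is the only one known to the author. Kulikov and Lopuhaä (2006), Balabdaoui et al. (2011), and Jongbloed, van der Meulen and Pang (2018) quote the results of WS in the course of studying other estimators. The related accounts of Woodroofe and Sun (1991), Sun and Woodroofe (1996), and Groeneboom and Jongbloed (2014) were not available for comparison.

Several of the ideas used below have precedents. Fang and Meinshausen (2012, Theorems 1 and 2) showed that penalizing the range in least squares isotonic regression truncates the unpenalized fit, and Theorem 1 below is a likelihood analogue. The comparison of $F_n$ with $\tilde F$ and the inequality $\log y\le y-1$ are standard devices, which WS use in their Theorem 3. Studying $\tilde f$ through the maximum of $F_n(t)-\lambda t$ goes back to Groeneboom (1985). The bound (9) is an elementary form of the ratio theorems of Chang (1955) and Wellner (1978). The contribution here is the direct solution of (1) by truncation, and the reduction of consistency to the inequalities (7).

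Section 2 compares the two proofs. The estimator is constructed in Section 3 and shown to be consistent in Section 4; these two sections contain the whole proof of the main result. Section 5 adds a proof of the limit theorem which WS state without details.

## 2. Why the Proof is Simpler

The argument of WS has two stages. In the first, (1) is maximized using a Lagrange multiplier, an optimality condition from convex analysis, two theorems on isotonic regression, and a lemma on a fixed point equation for the multiplier. In the second, the order statistics are represented by exponential partial sums $\Gamma_k$, the resulting maxima are compared with $\sup_{k\ge j}k/\Gamma_k$, and limits are taken in $n$ and then in $j$. A further argument shows that the random multiplier tends to one.

Here the first stage is replaced by writing down the maximizer and checking it with $\log y\le y-1$. The resulting bounds on $\hat f(0+)$ involve only $F_n$ and $\alpha$. So there is no multiplier to control, and the second stage needs only the mean and variance of a binomial variable. No result of WS is used.

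## 3. Penalized Maximum Likelihood Estimators

In this section the sample is fixed. The graph of $\tilde F$ is a broken line whose vertices lie on the graph of $F_n$, the first at $0$ and the last at $x_n$. Thus $\tilde f$ is a step function in $G$ which is positive exactly on $(0,x_n]$.

**Theorem 1.** *If $0<\alpha<x_n$, then there is a level $0<\lambda<\tilde f(0+)$ for which the excess mass $\delta=\int_0^\infty(\tilde f-\lambda)^+dx$ satisfies $\delta(1-\delta)=\alpha\lambda$. The unique maximizer of $\ell_\alpha$ in $G$ is*

$$\hat f=\frac{\min(\tilde f,\lambda)}{1-\delta}, \tag{3}$$

*and its value at $0+$ is*

$$m=\frac{\lambda}{1-\delta}=\frac{\delta}{\alpha}. \tag{4}$$

**Proof.** As a function of $\lambda$,

$$\frac{\delta(1-\delta)}{\lambda}=\int_0^\infty(\tilde f-\lambda)^+dx\times\int_0^\infty\min(\tilde f/\lambda,1)\,dx$$

is continuous, tends to $x_n$ as $\lambda\searrow0$, and vanishes at $\tilde f(0+)$. So it equals $\alpha$ somewhere in between. For this $\lambda$ one has $0<\delta<1$, the function (3) belongs to $G$, and (4) holds. Also

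$$\tilde f=(1-\delta)\hat f+(\tilde f-\lambda)^+,$$

and $\hat f=m$ wherever the last term is positive.

Let $g\in G$ with $g(0+)<\infty$, and let $a<b$ be consecutive vertices. On $(a,b]$ the ratio $g/\hat f$ is non-increasing, because $\hat f$ is constant there. Its upper level sets in $(a,b]$ are therefore intervals beginning at $a$. These receive no more mass from $F_n$ than from $\tilde F$, since $F_n\le\tilde F$ with equality at $a$. Hence

$$\int\frac{g}{\hat f}\,dF_n\le\int_0^{x_n}\frac{g}{\hat f}\,\tilde f\,dx\le(1-\delta)+\frac{g(0+)}{m}\,\delta=1+\alpha[g(0+)-m]. \tag{5}$$

Since $\log y\le y-1$, it follows that $\int\log(g/\hat f)\,dF_n\le\alpha[g(0+)-m]$. That is, $\ell_\alpha(g)\le\ell_\alpha(\hat f)$.

Equality requires $g(x_i)=\hat f(x_i)$ for every $i$. Then $g\ge\hat f$ by monotonicity, and so $g=\hat f$, both being left continuous densities. ∎

**Corollary.** *If $0<\alpha<x_n$, then*

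$$F_n(t)\le\alpha m+\lambda t,\qquad\forall\ t\ge0, \tag{6}$$

*with equality at some observation $\tau$; and*

$$\sup_{t>0}\frac{F_n(t)}{t+\alpha}\ \le\ \hat f(0+)\ \le\ \sup_{t\ge\alpha}\frac{F_n(t)}{t}. \tag{7}$$

**Proof.** The set where $\tilde f>\lambda$ is $(0,\tau]$ for some vertex $\tau$. So

$$F_n(t)-\lambda t\le\int_0^t(\tilde f-\lambda)\,dx\le\delta=\alpha m,$$

with equality throughout at $t=\tau$. This is (6), and the left side of (7) follows because $\lambda\le m$.

Next, $m\tau\le1$, since the density $\hat f$ equals $m$ on $(0,\tau]$. So $F_n(\tau)=\delta+(1-\delta)m\tau$ is at least $m\tau$, and it is also at least $\delta=m\alpha$. Thus $F_n(s)\ge ms$ for $s=\max(\alpha,\tau)$, which gives the right side of (7). ∎

**Remark 1.** The formulas of WS are not needed below, but they are easily recovered. Let

$$g_{n,1}(\gamma)=\max_{1\le k\le n}\frac{k/n}{\alpha+\gamma x_k},\qquad 0<\gamma\le1, \tag{8}$$

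and put $\hat\gamma=1-\delta$. Then (6) says that $m=g_{n,1}(\hat\gamma)$, so that $\hat\gamma=1-\alpha g_{n,1}(\hat\gamma)$. At $t=x_k$, (6) becomes

$$\hat\gamma^2-\Big(1-\frac{\alpha}{x_k}\Big)\hat\gamma-\frac{\alpha}{x_k}\Big(1-\frac kn\Big)\le0,$$

with equality for some $k$. Since the smaller root of each quadratic is non-positive, $\hat\gamma$ is the least of the larger roots. This is Equation (6) of WS, which they attribute to Jongbloed.

Finally, consider the least concave majorant of the origin and the points $(\alpha+\hat\gamma x_k,k/n)$. By (6) it has slope $m$ up to $\alpha+\hat\gamma\tau$. From there on it is the image of $\tilde F$ under $t\mapsto\alpha+\hat\gamma t$, with slopes $\tilde f/\hat\gamma$. So its successive slopes are the values $\hat f(x_k)$, which is the min-max formula of their Theorem 1 in geometric form.

## 4. Consistency at 0+

Under (2), $P\{x_n\le\alpha\}=F(\alpha)^n\to0$, so it does not matter how $\hat f_n$ is defined on this event. The next theorem contains Theorem 2 of WS and both of its corollaries, since $(1-\hat\gamma)/\alpha=\hat f_n(0+)$ by (4).

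**Theorem 2.** *If (2) holds, then $\hat f_n(0+)\to f_0$ in probability. Moreover, for every $0<\gamma_0<1$,*

$$\sup_{\gamma_0\le\gamma\le1}|\gamma g_{n,1}(\gamma)-f_0|\to0\quad\text{in probability.}$$

**Proof.** Let $K_n=\sup_{t\ge\alpha}F_n(t)/t$. By (8), $\gamma g_{n,1}(\gamma)=\sup_{t>0}F_n(t)/(t+\alpha/\gamma)$, and clearly $F_n(t)\le F_n(t+\alpha)\le K_n(t+\alpha)$. Together with (7), this shows that $\hat f_n(0+)$ and all of the $\gamma g_{n,1}(\gamma)$, $\gamma_0\le\gamma\le1$, lie between

$$\frac{F_n(t)}{t+\alpha/\gamma_0}\qquad\text{and}\qquad K_n,$$

for every $t>0$ (when $x_n>\alpha$). For fixed $t$ the lower bound converges in probability to $F(t)/t$, which is arbitrarily close to $f_0$ if $t$ is small.

For the upper bound, fix $\rho>1$ and let $t_j=\alpha\rho^j$ for $j\ge0$. If $F_n(s)>\rho^2f_0s$ for some $s\ge\alpha$, then $F_n(t_j)>\rho f_0t_j$ for the first $t_j\ge s$. Since $F(t)\le f_0t$, the mean of $F_n(t_j)$ is at most $f_0t_j$ and its variance is at most $f_0t_j/n$. So, by Chebyshev's inequality,

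$$P\{K_n>\rho^2f_0\}\le\sum_{j=0}^\infty\frac{1}{(\rho-1)^2nf_0t_j}=\frac{\rho}{(\rho-1)^3f_0\,n\alpha}\to0. \tag{9}$$

As $\rho>1$ was arbitrary, the theorem follows. ∎

**Remark 2.** The penalty has little global effect. If $x_n>\alpha$, then $\hat f\ge\min(\tilde f,\lambda)$ by (3), so that

$$\int_0^\infty|\hat f-\tilde f|\,dx=2\int_0^\infty(\tilde f-\hat f)^+dx\le2\delta=2\alpha\hat f(0+).$$

Under (2), this is $O_p(\alpha)$.

## 5. Asymptotic Distributions

Suppose now that

$$F(x)=f_0x-f_1x^p+o(x^p)\quad\text{as }x\searrow0,\qquad\text{and}\qquad\alpha=cn^{-pq}, \tag{10}$$

where $0<f_0<\infty$, $0\le f_1<\infty$, $1<p<\infty$, $0<c<\infty$, and $q=1/(2p-1)$. Since $0<pq<1$, condition (2) holds. Put $r=(p-1)q$ and $\beta=f_1f_0^{p-1}$. Let $W$ be a standard Brownian motion, and write $\Rightarrow$ for convergence in distribution. The following is Theorem 4 of WS.

**Theorem 3.** *If (10) holds, then*

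$$n^r\{\hat f_n(0+)-f_0\}\Rightarrow S=\sup_{u>0}\frac{W(u)-c-\beta u^p}{u}.$$

The proof uses the following case of Theorem 13.5 of Billingsley (1999). Suppose that the finite dimensional distributions of processes $W_n$ in $D[0,T]$ converge to those of a continuous process, and that

$$E\{[W_n(v)-W_n(u)]^2[W_n(w)-W_n(v)]^2\}\le C(w-u)^2 \tag{11}$$

for all $n$ and $u\le v\le w$, where $C$ is a constant. Then $W_n$ converges in distribution to that process in $D[0,T]$.

**Proof.** Write $m=\hat f_n(0+)$, and let $h=f_0n^{-q}$, so that $n^{2r-1}=h/f_0$. Define

$$W_n(u)=\frac{n^r}{h}[F_n(hu)-F(hu)],\qquad b_n(u)=\frac{n^r}{h}[f_0hu-F(hu)],\qquad c_n=\frac{cm}{f_0}.$$

Let $Y_n=W_n-b_n-c_n$ and $S_n=\sup_{u>0}Y_n(u)/u$. If $x_n>\alpha$, then $\lambda=\sup_{t>0}[F_n(t)-\alpha m]/t$ by (6), and $m-\lambda=\alpha m^2$ by (4). Substituting $t=hu$ gives

$$n^r(m-f_0)=S_n+cn^{-q}m^2.$$

By Theorem 2, the last term tends to $0$ and $c_n\to c$ in probability. So it suffices to show that $S_n\Rightarrow S$. For $0<T<\infty$, let $S_n^T$ and $S^T$ denote the corresponding suprema over $0<u\le T$.

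Consider $S_n^T$ first. The variable $W_n(u)$ is $(nf_0h)^{-1/2}$ times a sum of $n$ independent centered indicators, and $nh\to\infty$. The covariance of $W_n(u)$ and $W_n(v)$ is

$$\frac{F(h\min(u,v))-F(hu)F(hv)}{f_0h}\to\min(u,v).$$

So the finite dimensional distributions converge to those of $W$, by Lindeberg's theorem. If $\xi$ and $\eta$ are the centered indicators of disjoint events with probabilities $p_1$ and $p_2$, then sums over $n$ independent copies satisfy

$$E\big[(\textstyle\sum\xi_i)^2(\sum\eta_i)^2\big]=nE\xi^2\eta^2+n(n-1)\big[E\xi^2E\eta^2+2(E\xi\eta)^2\big]\le3n^2p_1p_2 .$$

Since $f\le f_0$, this gives (11) with $C=3$, and hence $W_n\Rightarrow W$ in $D[0,T]$. By (10), $b_n(u)\to\beta u^p$ uniformly on $[0,T]$. Thus $Y_n$ converges in distribution to $W(u)-\beta u^p-c$.

The map $y\mapsto\sup_{0<u\le T}y(u)/u$ is continuous at every continuous $y$ with $y(0)<0$. Indeed, convergence to such a $y$ is uniform, and for all paths uniformly close to $y$ a fixed neighborhood of $0$ may be left out of the supremum. It follows that $S_n^T\Rightarrow S^T$.

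Next consider $u\ge T$. Since $F$ is concave, $b_n(u)/u$ is non-decreasing. Comparing $Y_n(u)/u$ with $Y_n(T)/T$ therefore shows that

$$0\le S_n-S_n^T\le2R_n+\frac{c_n}{T}, \tag{12}$$

where

$$R_n=\sup_{u\ge T}\frac{|W_n(u)|}{u}\le n^rf_0\sup_{t\ge hT}\Big|\frac{F_n(t)}{F(t)}-1\Big|.$$

For $s<t$, the conditional distribution of $nF_n(s)$ given $\{F_n(v):v\ge t\}$ is binomial with parameters $nF_n(t)$ and $F(s)/F(t)$. This gives the familiar fact that $F_n(t)/F(t)$ is a reverse martingale. Its mean is one, and its variance at $t=hT$ is at most $1/[nF(hT)]$. By Doob's maximal inequality, for every $\varepsilon>0$,

$$P\{R_n>\varepsilon\}\le\frac{n^{2r-1}f_0^2}{\varepsilon^2F(hT)}=\frac{f_0h}{\varepsilon^2F(hT)}\to\frac{1}{\varepsilon^2T}.$$

So (12) implies that $\lim_{T\to\infty}\limsup_{n\to\infty}P\{S_n-S_n^T>\varepsilon\}=0$. Finally, $S^T$ increases to $S$, which is finite with probability one because $c>0$ and $W(u)/u\to0$ as $u\to\infty$. Letting $n\to\infty$ and then $T\to\infty$ gives $S_n\Rightarrow S$. ∎

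## References

Balabdaoui, F., Jankowski, H., Pavlides, M., Seregin, A. and Wellner, J. (2011). On the Grenander estimator at zero. *Statist. Sinica* **21**, 873–899.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd edition. John Wiley.

Chang, L.-C. (1955). On the ratio of an empirical distribution function to the theoretical distribution function. *Acta Math. Sinica* **5**, 347–368.

Fang, Z. and Meinshausen, N. (2012). LASSO isotone for high-dimensional additive isotonic regression. *J. Comput. Graph. Statist.* **21**, 72–91. Theorem numbers refer to arXiv:1006.2940.

Grenander, U. (1956). On the theory of mortality measurement, II. *Skand. Aktuarietidskr.* **39**, 125–153.

Groeneboom, P. (1985). Estimating a monotone density. *Proc. Berkeley Conf. in Honor of Jerzy Neyman and Jack Kiefer* (Edited by L. Le Cam and R. Olshen), **2**, 539–555.

Groeneboom, P. and Jongbloed, G. (2014). *Nonparametric Estimation under Shape Constraints.* Cambridge University Press.

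Jongbloed, G., van der Meulen, F. and Pang, L. (2018). Bayesian estimation of a decreasing density. arXiv:1801.02539.

Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34**, 742–768.

Sun, J. and Woodroofe, M. (1996). Adaptive smoothing for a penalized NPMLE of a non-increasing density. *J. Statist. Plann. Inference* **52**, 143–159.

Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* **45**, 73–88.

Woodroofe, M. and Sun, J. (1991). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. Technical Report, Statistics Department, The University of Michigan.

Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* **3**, 501–515.
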